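# Where "Ignoring Delete Lists" Works at the Right Price: Local Search Topology under Chosen Action Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann classified 30 planning benchmarks by their local search topology under $h^+$, the length of an optimal relaxed plan. In 12 of them, a constant lookahead suffices to lower the heuristic value. We ask how many of the other 18 failures are caused by ignoring delete lists, and how many merely by counting all actions alike. To find out, we let the heuristic give each operator an integer cost of our choice.

Such costs repair exactly four of the 18 domains: Blocksworld with and without arm, Depots, and Fridge. In both Blocksworlds, constant lookahead suffices if and only if taking a block off another costs more than putting it back from the table. If FF's heuristic counts each unstack four times, enforced hill-climbing without pruning solves Blocksworld in polynomial time. Ten of the remaining 14 domains resist even arbitrary, instance-specific action costs.

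For STRIPS tasks, we also prove that a given lookahead works for all costs respecting a ranking of the actions if and only if relaxed plans have an exchange property. Given the ranking, with the lookahead and the number of ranks fixed, this property yields a polynomial-time planner that needs no optimal relaxed plans.

## 1. Introduction

Since the late 1990s, satisficing planners have drawn much of their guidance from plans that ignore delete lists (Bonet & Geffner, 2001; Hoffmann & Nebel, 2001). Hoffmann (2005) explained this success by studying the optimal relaxed plan length $h^+$ in 30 benchmark domains. His central parameter is the *exit distance*, which measures how far a search must look ahead to find a smaller heuristic value. It is bounded in 12 domains and unbounded in 18. A later analysis derived several of the positive results from causal graph structure (Hoffmann, 2011).

The definition of $h^+$ contains two decisions. One is to ignore deletes. The other is to measure a relaxed plan by its number of actions. A satisficing planner is free to revise the second decision, even in a domain that has no action costs. So we ask: *which of the difficult topologies survive if the heuristic may choose what each action costs?*

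Consider a tower of blocks that must be rebuilt, in the same order, on a new base. Moving its top block to the table is progress. In the relaxed plan, the move removes one unstack action and introduces a pickup and a stack. The count rises by one for each block removed, which creates a deep local minimum. If unstack counts four, the same moves lead downhill.

We prove the following.

1. **Blocksworld.** We determine exactly which operator costs give bounded exit distance, in both standard encodings. The positive result for the encoding with arm also holds for the relaxed plans that FF computes.
2. **The 30 benchmarks.** Exactly 16 domains have bounded exit distance under some operator costs: the original 12, both Blocksworlds, Depots, and Fridge. For 10 of the other 14, we exclude arbitrary costs on ground actions. For the last four, we exclude integer costs bounded by a constant.
3. **A general criterion.** A STRIPS task has exit distance below $d$ under all costs that respect a given ranking if and only if it has a certain exchange property. For fixed $d$ and a fixed number of ranks, such tasks can be solved in polynomial time. Hoffmann's polynomiality result, by comparison, assumes access to $h^+$, which is NP-hard to compute (Bylander, 1994).

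Cost-sensitive relaxed plans are standard (Keyder & Geffner, 2008), but the costs normally come with the task and are often found to hinder search. Richter and Westphal (2010) show how they create local minima in the Elevators domain. Cushing, Benton, and Kambhampati (2011) argue for counting actions instead. Fan, Müller, and Holte (2017) show that diverse costs can help as well as hurt. Closest in spirit to our question, Yoon, Fern, and Givan (2006) and Garrett, Kaelbling, and Lozano-Pérez (2016) learn weights for features of relaxed plans and report empirical gains. We know of no earlier proof that reweighting removes a benchmark's unbounded exit distances, or that it cannot.

That the four repaired domains are tractable is not news. Chen and Giménez (2008) give a domain-independent tractable class containing Blocksworld, and Seipp, Pommerening, Röger, and Helmert (2016) construct a descending potential heuristic for it. Our results concern what the delete relaxation itself can do. The positive proofs use Hoffmann's (2005) method of repairing a relaxed plan along a real path.

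Section 2 gives the background and Section 3 the general tools. Section 4 classifies the benchmarks. Section 5 turns to FF, Section 6 to finding rankings, and Section 7 concludes. Appendix A contains the proofs for individual domains, and Appendix B the domain definitions.

## 2. Background

### 2.1 Planning Framework

A STRIPS task $(A,I,G)$ consists of actions, an initial state, and a set of goal facts. Each action has a precondition, an add list, and a delete list. By a *state* we mean a state reachable from $I$. A goal fact is *open* in a state if it is false there.

A set $P\subseteq A$ is a *relaxed plan* for $s$ if, with delete lists ignored, $G$ can be reached from $s$ using actions from $P$. Supersets of relaxed plans are thus relaxed plans. "Minimal" refers to set inclusion. The actions of a minimal relaxed plan can be put in an order that is executable in the relaxation. We often use the following observation.

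**(R)** If an action sequence leads from $t$ to $s$, then adding its actions to a relaxed plan for $s$ gives a relaxed plan for $t$.

A *cost function* $w$ assigns a positive real to each action, and $w(P)$ denotes the sum over $P$. We write $h^+_w(s)$ for the least cost of a relaxed plan for $s$, or $\infty$ if there is none. In the ADL benchmarks, $h^+_w$ is the least total cost of a relaxed action sequence in the sense of Hoffmann (2005). Unit costs give $h^+$. Whether $h^+_w(s)$ is $0$ or $\infty$ does not depend on $w$.

*Operator costs* assign one positive integer to each operator of a domain. It applies to all ground actions of that operator, in all instances. Costs enter only the heuristic; distances in the state space are always measured in steps.

### 2.2 Local Search Topology

Let $0<h^+_w(s)<\infty$. The *exit distance* of $s$ is $d-1$, where $d$ is the distance from $s$ to the nearest state of smaller value. It is infinite if no such state is reachable. The *maximal exit distance* of a task is the maximum over all these $s$. A domain is *easy* under given operator costs if its solvable instances have a common finite bound on the maximal exit distance.

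### 2.3 Domains Overview

We use the following results of Hoffmann (2005, Theorems 1–3 and Appendix A). All concern solvable instances.

**(H1)** Dining-Philosophers, Ferry, Gripper, Logistics, Miconic-SIMPLE, Miconic-STRIPS, Movie, Satellite, Schedule, Simple-Tsp, Tireworld, and Zenotravel are easy under unit costs. The other 18 domains are not.

**(H2)** Airport, Assembly, Freecell, Miconic-ADL, Mprime, and Mystery have states with finite $h^+$ from which the goal is unreachable. In these domains, $h^+$ vanishes only in goal states.

**(H3)** Driverlog, Optical-Telegraph, Pipesworld, PSR, and Rovers each have states with bounded $h^+$ that are arbitrarily far from every state with $h^+=0$. In Hanoi with $n$ discs, $h^+(I)=n$, while a plan needs $2^n-1$ steps.

## 3. Some Core Lemmas

### 3.1 Exchanging Actions

A *ranking* of a STRIPS task is a map $\rho:A\to\{1,\dots,k\}$. We write $P_{\ge r}$ for the actions of $P$ with rank at least $r$, and $A_{<r}$ for all actions with rank below $r$. A cost function *respects* $\rho$ if $w(a)>w(A_{<\rho(a)})$ for every action $a$. For $k=1$, every cost function does.

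For $a\in P$, define
$$P\ominus a=\big(P_{\ge\rho(a)}\setminus\{a\}\big)\cup A_{<\rho(a)} .$$
This gives up $a$ in exchange for all actions of lower rank. It always contains $P\setminus\{a\}$, and equals that set for $k=1$.

The task has the *exchange property* for $(\rho,d)$, where $d\ge1$, if the following holds.

*For every non-goal state $s$ and every relaxed plan $P$ for $s$, there are an action $a\in P$ and a state $s'$ within $d$ steps of $s$ such that $P\ominus a$ is a relaxed plan for $s'$.*

We allow $s'=s$. It suffices to check minimal $P$, because $P\ominus a$ grows with $P$.

**Theorem 1** *A STRIPS task has the exchange property for $(\rho,d)$ if and only if its maximal exit distance is less than $d$ under every cost function that respects $\rho$.*

**Proof:** Assume the exchange property, let $w$ respect $\rho$, and let $P$ be a cheapest relaxed plan for a non-goal state $s$. With $a$ and $s'$ as in the property,
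$$h^+_w(s')\le w(P\ominus a)\le w(P)-w(a)+w(A_{<\rho(a)})<w(P)=h^+_w(s).$$

Conversely, let $P$ be any relaxed plan for a non-goal state $s$. Put $B=|A|+1$. Give an action of rank $r$ the cost $B^{2r}$ if it belongs to $P$, and $B^{2r+1}$ otherwise. This respects $\rho$, since $w(A_{<r})\le|A|B^{2r-1}<B^{2r}$. By assumption, some $s'$ within $d$ steps has a relaxed plan $Q$ with $w(Q)<h^+_w(s)\le w(P)$.

Write both costs in base $B$. Digit $2r$ counts the set's actions of rank $r$ inside $P$, and digit $2r+1$ counts those outside $P$. At the highest position where the two numbers differ, $w(Q)$ has the smaller digit. The odd digits of $w(P)$ are zero, so this position is some $2r$. Hence $Q_{\ge r}\subseteq P$, and $Q$ misses some $a\in P$ of rank $r$. Thus $Q\subseteq P\ominus a$. $\square$

Tailoring the costs to one given set is the device behind the greedy characterization of matroids (Edmonds, 1971). As in that setting, the resulting property comes with an algorithm.

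**Theorem 2** *Given $\rho$ and $d$, a solvable STRIPS task with the exchange property for $(\rho,d)$ can be solved with at most $(|A|+1)^{k+d+1}$ tests of relaxed reachability. For fixed $k$ and $d$, this takes polynomial time.*

**Proof:** Start with $s=I$ and $P=A$. While $s$ is not a goal state, try every $a\in P$ and every $s'$ within $d$ steps, until $P\ominus a$ is a relaxed plan for $s'$. Then move to $s'$ and replace $P$ with $P\ominus a$.

Throughout, $P$ is a relaxed plan for $s$, so the search always succeeds. List the number of actions of each rank in $P$, highest rank first. This vector decreases lexicographically in each iteration, so there are fewer than $(|A|+1)^k$ iterations. Each makes at most $(|A|+1)^{d+1}$ tests. $\square$

If all solvable instances of a domain have the property, failure of the algorithm proves unsolvability. In particular, with $k=1$, *a STRIPS domain whose solvable instances share one exit distance bound for all cost functions has its plan existence problem in P.* Hoffmann (2005, Section 4) asked whether bounded exit distance implies tractability. It does when required for all costs. We make no claim about unit costs alone.

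### 3.2 Two Obstacles

Bounded costs cannot help if $h^+$ is too inaccurate.

**Lemma 1** *Let $w$ take values in $\{1,\dots,K\}$, and let the maximal exit distance be less than $d$. From every state $s$ with $h^+(s)<\infty$, a state with $h^+=0$ is reachable in at most $dK\,h^+(s)$ steps.*

**Proof:** The value $h^+_w(s)$ is an integer of size at most $K h^+(s)$. While positive, it can be lowered within $d$ steps. $\square$

The second obstacle applies to all costs. It arises when the same relaxed moves serve two errands that must begin at opposite ends of a road.

**Lemma 2** *Fix a task and a cost function. Let $x_0,x_1$ be locations at distance $D$ in a finite connected undirected graph, and let $f$ be a real function on its locations. Suppose that for each $e\in\{0,1\}$ there is a constant $c_e$, and for each location $v$ a state $s_e(v)$, such that*

1. *$h^+_w(s_e(v))=f(v)+c_e>0$, and*
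2. *every state within $\mathrm{dist}(v,x_e)$ steps of $s_e(v)$ has value at least $\min f+c_e$.*

*Then the maximal exit distance is at least $D/2$.*

**Proof:** Let $v$ minimize $f$, and choose $e$ with $\mathrm{dist}(v,x_e)\ge D/2$. No state within that many steps of $s_e(v)$ has a smaller value. $\square$

## 4. A Taxonomy with Costs

We state the results and outline the arguments. Full proofs are in Appendix A.

**Theorem 3** *Consider operator costs in Blocksworld.*

1. *Blocksworld-arm is easy if and only if*
$$w(\mathit{unstack})>w(\mathit{pickup})+w(\mathit{stack}).$$
*If unstack costs 4 and the other operators cost 1, the maximal exit distance is at most 2.*
2. *Blocksworld-no-arm is easy if and only if*
$$\min\{w(\textit{to-table}),\,w(\mathit{move})\}>w(\textit{from-table}).$$
*In that case the maximal exit distance is 0.*

Both conditions say that taking a block off must cost more than putting it back. This explains a difference that Hoffmann observed between the encodings. Under unit costs, the two sides are 1 and 2 with the arm, so dismantling a tower leads uphill. Without the arm they are 1 and 1, so dismantling leaves the value unchanged. The first encoding gets deep local minima, and the second gets long benches.

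**Theorem 4** *The maximal exit distance in every solvable instance of*

1. *Depots is at most 7, if lift costs 9, drop costs 6, and the other operators cost 1;*
2. *Fridge is at most 2, if unfasten, remove, and attach cost 3, and the other operators cost 1.*

In all four domains, we first perform a dismantling step that the relaxed plan asks for. Its damage can be repaired in the relaxation with cheaper actions. When no such step remains, we perform an assembly step that will never have to be undone.

**Theorem 5** *Let $n$ and $K$ be positive integers.*

1. *Each of Airport, Assembly, Freecell, Miconic-ADL, Mprime, and Mystery has a solvable instance whose maximal exit distance is infinite under every cost function.*
2. *Each of Briefcaseworld, Driverlog, Grid, and Rovers has a solvable instance whose maximal exit distance is at least $n$ under every cost function.*
3. *Each of Hanoi, Optical-Telegraph, Pipesworld, and PSR has a solvable instance whose maximal exit distance is at least $n$ under every cost function with values in $\{1,\dots,K\}$.*

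With (H1), Theorems 3–5 classify all 30 domains.

| Class | Domains |
|---|---|
| Easy under unit costs | The 12 domains of (H1) |
| Easy under other operator costs only | Blocksworld-arm, Blocksworld-no-arm, Depots, Fridge |
| Not repaired by bounded integer costs | Hanoi, Optical-Telegraph, Pipesworld, PSR |
| Not repaired by any costs | Briefcaseworld, Driverlog, Grid, Rovers, and the 6 domains of (H2) |

The boundary of the first two classes can be described by the *accuracy* of $h^+$, a quantity studied by Helmert and Mattmüller (2008).

**Corollary 1** *Exactly 16 of the 30 domains are easy under some operator costs. Among the 30, they are exactly those in which goal distance is at most a constant multiple of $h^+$.*

**Proof:** The count follows from the table, and Lemma 1 gives the constant for these 16. For 12 of the others, (H2) and (H3) exclude such a constant. The Briefcaseworld instance in Appendix A.4 has $h^+(I)=1$ and goal distance $n+1$. In Grid, put $n$ keys at one end of a line of length $n$, with the robot and all goals at the other end. Then $h^+(I)\le3n$, but carrying the keys one at a time takes at least $n^2$ steps. $\square$

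The positive results do not depend on a delicate choice of numbers. The next theorem shows that only a ranking matters. We include VisitAll, which is Simple-Tsp on an arbitrary connected undirected road map.

**Theorem 6** *Every solvable instance of the following domains has the exchange property for the given ranking and $d$.*

| Domain | Ranks, from highest to lowest | $d$ |
|---|---|---|
| Ferry, Gripper, Logistics, Miconic-STRIPS | a single rank | 15 |
| Blocksworld-arm | unstack; the rest | 4 |
| Blocksworld-no-arm | to-table and move; from-table | 1 |
| Fridge | unfasten, remove, and attach; the rest | 3 |
| Depots | lifts; improper drops; proper drops; the rest | 8 |
| VisitAll, with any rooted spanning tree | non-tree moves; moves to a child; moves to the parent | 1 |

*A drop is proper if it achieves a goal fact at the place of the corresponding goal stack.*

So large road maps are not by themselves an obstacle. In VisitAll, suitable costs on ground moves give every non-goal state an improving successor. Deliveries in opposite directions are different. On every connected undirected road map of diameter $D$, our Driverlog instance has maximal exit distance at least $D/2$, whatever the costs.

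## 5. Relating $h^+_w$ to FF

FF builds a relaxed planning graph and chains backward from the goals. It supports each subgoal with an action from the earliest layer containing an achiever (Hoffmann & Nebel, 2001). Let $h^{FF}_w(s)$ be the cost of the resulting relaxed plan. The extraction is unchanged; only the final count uses $w$.

**Proposition 1** *In Blocksworld-arm, let unstack cost 4 and the other operators cost 1. The maximal exit distance under $h^{FF}_w$ is at most 2. Enforced hill-climbing with $h^{FF}_w$, without pruning, solves every instance in polynomial time.*

**Proof:** We always have $h^{FF}_w\ge h^+_w$, and Appendix A.1 shows equality when the arm is empty. It also shows that every non-goal state has, within three steps, an arm-empty state of smaller $h^+_w$. That state therefore has smaller $h^{FF}_w$. Enforced hill-climbing performs at most $h^{FF}_w(I)\le4|A|$ breadth-first searches, each of depth at most three. $\square$

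The costs can also be built into the model. Hoffmann (2005, Section 7) tentatively recommends coarse actions, because Blocksworld-no-arm behaves better than Blocksworld-arm. A finer model can do better than either.

**Proposition 2** *If unstack is split into four consecutive steps, Blocksworld-arm becomes easy under unit costs.*

**Proof:** The first step has the precondition of $\mathit{unstack}(x,y)$, deletes *armempty*, and adds a token specific to $x,y$. The next two steps each replace the token with a new one. The fourth consumes the last token and has the effects of unstack.

In states without a token, $h^+$ now equals the $h^+_w$ of Proposition 1. Each round of Appendix A.1 takes at most five steps and lowers the value by at least 2, so the argument given there covers these states. From a state $s$ with a token, finish the unstack and put the block down. The resulting arm-empty state leads back to $s$ within five steps. By (R), its value is at most $h^+(s)+5$, so at most three rounds bring it below $h^+(s)$. $\square$

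## 6. Towards Automatically Finding Rankings

A ranking by operators need not be known in advance. In a domain with $m$ operators, run the algorithm of Theorem 2 with each of the $2^m$ assignments to two ranks. For a fixed domain, this adds a constant factor. With $d=15$, the resulting domain-independent procedure is polynomial in the seven domains in the first four rows of Theorem 6.

Rankings of ground actions are harder to find, because they can encode a solution.

**Proposition 3** *Plan existence is NP-hard on a class of STRIPS tasks in which every solvable task has the exchange property for $d=1$ and some ranking with three ranks.*

**Proof:** Take a CNF formula with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$. The facts are the literals, $c_1,\dots,c_m$, $r_1,\dots,r_n$, *editing*, and *locked*. Initially, *editing* and all negative literals hold. The goal is $\{r_1,\dots,r_n\}$.

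| Action | Precondition | Add | Delete |
|---|---|---|---|
| $\mathit{set}(\ell)$ | *editing* | $\ell$ | $\bar\ell,c_1,\dots,c_m$ |
| $\mathit{check}(j,\ell)$, for $\ell\in C_j$ | *editing*, $\ell$ | $c_j$ | |
| *lock* | *editing*, $c_1,\dots,c_m$ | *locked* | *editing* |
| $\mathit{read}(\ell)$, for $\ell$ a literal of $x_i$ | *locked*, $\ell$ | $r_i$ | |

The task is solvable exactly when the formula has a satisfying assignment $\alpha$. Give rank 3 to the reads of literals false under $\alpha$, rank 2 to the set actions, and rank 1 to the rest.

Let $P$ be a minimal relaxed plan for a non-goal state $s$. If $s$ is locked, then $P$ consists of reads, and we apply one of them and give it up. Otherwise, use the first applicable case below.

- If $P$ contains an action $a$ of rank 3, then $P\ominus a\supseteq A_{<3}$ is a relaxed plan for $s$.
- If $s$ differs from $\alpha$, then $P$ contains $\mathit{set}(\ell)$ for every missing literal of $\alpha$. Apply one such action $a$. The set $P\ominus a$ contains the others and all actions of rank 1, which suffices.
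- If $P$ contains a set action $a$, then $P\ominus a\supseteq A_{<2}$ is a relaxed plan for $s$.
- Otherwise, apply the first action of $P$ and give it up. A check deletes nothing. If the action is *lock*, minimality implies that only reads remain. $\square$

## 7. Discussion

In four of Hoffmann's difficult domains, including Blocksworld, relaxed plans contain enough information to guide a search with constant lookahead. Counting their actions discards it. In ten other domains, no choice of action costs achieves such guidance.

For Hanoi, Optical-Telegraph, Pipesworld, and PSR, we have not decided whether unbounded costs on ground actions help. In Hanoi, Lemma 1 shows that integer costs would have to be exponential. The accuracy criterion of Corollary 1 is a fact about these 30 domains and fails in general. For example, VisitAll on a line has goal distance at most $2h^+$, but it has long benches and only one operator to assign a cost to. Finally, our results are worst-case guarantees. We have not measured the effect of these costs on a complete planning system.

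## Appendix A. Proofs for the Individual Domains

### A.1 Blocksworld

**With arm: the relaxed plan.** Let the arm be empty in $s$. Let $X(s)$ contain each block $x$ that has an open goal $on(x,\cdot)$, or lies somewhere above a block occurring in an open goal. Let $\mathit{take}(x)$ be the pickup or unstack action for the position of $x$ in $s$. Put
$$R(s)=\{\mathit{take}(x):x\in X(s)\}\cup\{\mathit{stack}(x,y):on(x,y)\text{ is open}\}.$$
We claim that $R(s)$ is the unique minimal relaxed plan (compare Betz & Helmert, 2009).

The set $X(s)$ is closed upward, so in the relaxation its take actions can be executed from top to bottom. The stack actions are then applicable. For uniqueness, consider any relaxed execution from $s$.

- The only achiever of $on(x,y)$ is $\mathit{stack}(x,y)$.
- The first achiever of $\mathit{holding}(x)$ is $\mathit{take}(x)$, since $x$ must be held before it acquires a new position.
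- If $x$ is on $y$ in $s$, the first achiever of $\mathit{clear}(y)$ is $\mathit{unstack}(x,y)$. Any other achiever requires that $y$ was held or stacked upon, both of which require $\mathit{clear}(y)$.

Chaining backward from the open goals thus forces every action of $R(s)$. An achiever in the earliest planning graph layer is a first achiever in some relaxed execution, so FF also returns $R(s)$.

**With arm: rounds.** From an arm-empty non-goal state $s$, a *round* takes two steps to an arm-empty state $t$. It follows the familiar unstack-then-stack strategy (see Slaney & Thiébaux, 2001).

*(a) $R(s)$ contains an unstack.* Then some clear block $x\in X(s)$ is on a block $y$. Move $x$ to the table. Only $on(x,y)$ can become newly open, and both $x$ and $y$ are clear in $t$. Hence $X(t)\subseteq X(s)$, and
$$R(t)\subseteq\big(R(s)\setminus\{\mathit{unstack}(x,y)\}\big)\cup\{\mathit{pickup}(x),\mathit{stack}(x,y)\}.$$

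*(b) $R(s)$ contains no unstack.* Then all of $X(s)$ is on the table, so every block occurring in an open goal is clear. Since the goal is acyclic, we can choose an open $on(x,y)$ such that no $on(y,\cdot)$ is open. Pick up $x$ and stack it on $y$. The block $y$ occurs in no remaining open goal. Neither does any block below $y$, as these were not clear. Hence
$$R(t)=R(s)\setminus\{\mathit{pickup}(x),\mathit{stack}(x,y)\}.$$

**With arm: sufficiency in Theorem 3.** Let $u,p,q$ be the costs of unstack, pickup, and stack, with $u>p+q$. Each round lowers $h^+_w$ by at least $\delta=\min\{u-p-q,\,p+q\}$. If a block is held, first put it down. By (R), this raises the value by at most $p$. At most $\lfloor p/\delta\rfloor+1$ rounds then bring it below the starting value. The exit distance is therefore at most $2\lfloor p/\delta\rfloor+2$, which is 2 for $(u,p,q)=(4,1,1)$.

**With arm: necessity.** Let $u\le p+q$. We use Hoffmann's tower instance. Initially, $b_i$ is on $b_{i+1}$ for $i<n$, and $b_n,b_{n+1}$ are on the table. The goal is $on(b_i,b_{i+1})$ for all $i\le n$. The initial value is $H=(n-1)u+p+q$.

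Let $t$ be an arm-empty state with $b_n$ on the table, and let $i<n$. If the goal of $b_i$ is open, its two actions in $R(t)$ cost at least $\min\{u,p\}+q\ge u$. Otherwise $b_i$ lies above $b_j$, where $j>i$ is the least index with an open goal. Then $R(t)$ contains an unstack of $b_i$. The actions for $b_n$ cost $p+q$, so $h^+_w(t)\ge H$.

By (R), every state with $b_n$ on the table has value at least $H-p$. This includes all states within $n-1$ steps of $I$. If the maximal exit distance is less than $d$, a value below $H-p$ is reached within $(p+1)d$ steps. Hence $d\ge n/(p+1)$.

**With arm: exchange.** If the arm is empty, then $P\supseteq R(s)$, and one round suffices. The action $a$ is the unstack in case (a) and the stack in case (b).

If $z$ is held, put it down to reach $t$. By (R), $R(t)\subseteq P\cup\{\mathit{pickup}(z)\}$. Perform a round to reach $t'$, with $a\in P$ chosen as before. We have $R(t')\subseteq P\ominus a$, unless the round is of type (b) and $\mathit{pickup}(z)\in R(t')$.

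In that case, $z$ has an open goal $on(z,y')$, and both blocks are clear in $t'$. Pick up $z$ again. In the relaxation, $\mathit{stack}(z,y')$ restores *armempty* and $\mathit{clear}(z)$, and only the pickup needs $\mathit{ontable}(z)$. So $R(t')\setminus\{\mathit{pickup}(z)\}\subseteq P\setminus\{a\}$ is a relaxed plan. We have used four steps.

**Without arm: sufficiency and exchange.** Call to-table and move the *off* actions. Let $P$ be a minimal relaxed plan for a non-goal state $s$, in an executable order.

Suppose that $P$ has an off action, and let the first one, $a$, move block $x$. Only off actions add *clear* facts, so $x$ is clear in $s$. Move $x$ to the table if it is not already there, and call the result $s'$. Form $Q$ by deleting from $P$ all actions that move $x$. If $on(x,g)$ is a goal, append $\textit{from-table}(x,g)$.

We check that $Q$ is a relaxed plan for $s'$. Actions moving other blocks do not need the position of $x$. If a deleted action adds $\mathit{clear}(y)$, then either $x$ is on $y$ in $s$ and the fact holds in $s'$, or the fact was needed earlier to put $x$ on $y$. By induction, no *clear* fact is lost. The fact $\mathit{clear}(g)$ is available at the end, since either $x$ is on $g$ in $s$, or $P$ puts it there. Moreover, $Q\subseteq P\ominus a$, and $w(Q)<w(P)$ under the condition of Theorem 3.

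If $P$ has no off action, it consists of the actions $\textit{from-table}(x,y)$ for the open goals, and all are applicable in $s$. Apply one for which no $on(y,\cdot)$ is open. The others remain applicable, so the applied action can be given up.

**Without arm: necessity.** Suppose that the cheaper off operator has cost $m\le\beta=w(\textit{from-table})$. In the tower instance, $h^+_w(I)\le(n-1)m+\beta$, because the relaxation can move the upper blocks either to the table or all onto $b_{n+1}$.

While $b_n$ is on the table, every relaxed plan contains a from-table action for it. It also moves each $b_i$ with $i<n$, since $b_i$ has an open goal or lies above a block that has one. The value is thus at least $(n-1)m+\beta$. The exit distance of $I$ is at least $n-1$. $\square$

### A.2 Depots

Call a crate *loose* if it is held or in a truck, and *placed* otherwise. Pallets count as placed. Call drive, load, and unload *light*. Every light action is undone by a light action, and every lift is undone by a drop.

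A given hoist can be made available with at most two light actions: bring a truck, and load what the hoist holds. It can be made to hold a given loose crate $c$ with at most five. Use up to two to get $c$ into a truck, drive that truck to the hoist, load what the hoist holds, and unload $c$.

Let $P$ be a minimal relaxed plan for a non-goal state $s$, in an executable order. In each case we construct a relaxed plan $Q$ for a state $s'$ within eight steps. It is cheaper than $P$ under the costs of Theorem 4.

**Case 1: $P$ contains a lift.** Let the first one, $a$, lift $c$ from $x$ with hoist $h$.

Suppose that $c$ is placed in $s$. No earlier action can drop $c$, so the preconditions of $a$ concerning $c$ hold in $s$. Make $h$ available and apply $a$, reaching $s'$. The add effects of $a$ hold in $s'$. One drop and at most two light actions lead back to $s$. Replace $a$ with these actions. The cost changes by at most $-9+6+2<0$.

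Suppose that $c$ is loose in $s$. Then $on(c,x)$ was added by an earlier drop, which needed $\mathit{clear}(x)$. So $a$ contributes only $\mathit{lifting}(h,c)$. Take $s'=s$ and replace $a$ with at most five light actions.

In both subcases, $Q\subseteq P\ominus a$.

**Case 2: $P$ contains no lift.** Then $P$ drops only crates that are loose in $s$. In particular, the upper crate of every open goal is loose. Let $on(c,x)$ be the lowest open goal of some goal stack. The surface $x$ is placed, at the place $q$ of that stack. Since $P$ drops $c$ on $x$ and cannot add $\mathit{clear}(x)$, the surface is clear in $s$. That drop occurs at $q$.

Make a hoist at $q$ hold $c$, and drop $c$ on $x$. Give the hoist back any other crate it held, and return the truck. After at most eight steps we reach $s'$. It differs from $s$ only in that $c$ sits on $x$, and the hoist that held $c$, if any, is available.

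Delete all loads, unloads, and drops of $c$ from $P$. No *available* fact is lost. Indeed, a hoist releasing $c$ either held it in $s$, and is then available in $s'$, or had to be available earlier to unload it. The only lost facts that the remaining actions can need are $\mathit{clear}(x)$ and $at(c,p)$ for $p\ne q$. They are needed only by drops onto $x$, and by drops onto $c$ away from $q$.

Redirect each such drop onto the top of a stack at the same place in $s'$, possibly an empty pallet. One exists, because the first drop at any place needs a surface that is already there. Redirection preserves all add effects except the *on* fact. As there are no lifts, *on* facts matter only to the goal. At most one goal is lost, of the form $on(c',c)$.

If none is lost, we have saved at least one drop. Otherwise $P$ dropped $c$ both at $q$ and elsewhere, so we have saved at least two. The crate $c'$ is loose. Add at most five light actions and one drop to put it on $c$ at $q$. The cost changes by at most $-12+5+6<0$. This proves Theorem 4 for Depots.

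**Exchange in Case 2.** If all drops in $P$ are proper, nothing is redirected. Then $Q\subseteq P\setminus\{a\}$, where $a$ is a drop of $c$.

Otherwise, let $a$ be an improper drop in $P$. In each unfinished goal stack, the lowest open goal has a clear base at the correct place and a loose upper crate. Nothing sits on a loose crate, so by induction all higher goals are open and have loose crates too. Light actions and proper drops therefore suffice to finish all stacks. Thus $P\ominus a$ is a relaxed plan for $s$ itself. $\square$

### A.3 Fridge

Different fridges are independent. Consider one with an open goal, and let $P$ be its part of a minimal relaxed plan for $s$. Call stop, start, and fasten *light*, and the other actions *heavy*. Whenever a screw is fastened, a compressor is attached. Use the first applicable case below.

1. *$P$ contains an unfasten $a$.* By minimality, its screw is fastened in $s$. Stop the fridge if necessary, and unfasten that screw. At most two light actions lead back to $s$. Replace $a$ with them.
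2. *The new compressor is not attached.* All screws are unfastened in $s$, because either no compressor is attached, or $P$ removes the old one without unfastening anything. So $P$ contains the attach action $a$ for the new compressor and a fasten for each screw. Stop the fridge and remove the old compressor as necessary, and apply $a$. One fasten per screw and a start now form a relaxed plan.
3. *$P$ contains a heavy action $a$.* Take $s'=s$. A stop, one fasten per unfastened screw, and a start form a relaxed plan.
4. *$P$ contains only light actions.* If some screw is unfastened, fasten it, stopping and restarting the fridge if it was running. Its fasten action $a$ can be deleted from $P$. If all screws are fastened, start the fridge and delete the start action $a$.

Each case takes at most three steps and gives a subset of $P\ominus a$. Cases 1–3 save a heavy action and increase the number of light actions by at most two. Case 4 only deletes an action. This proves Theorems 4 and 6 for Fridge. $\square$

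### A.4 The Negative Results

For part 1 of Theorem 5, take a state given by (H2). Among the states reachable from it, one of least value has infinite exit distance. This is the argument of Hoffmann's Proposition 1. Part 3 follows from (H3) and Lemma 1. It remains to prove part 2.

**Briefcaseworld.** There are two locations $l,l'$. The briefcase starts at $l$ with $n$ objects inside. The goal puts the objects at $l$ and the briefcase at $l'$. Let $m$ and $m'$ be the moves from $l$ to $l'$ and back. The initial state has value $w(m)$, and its successor under $m$ has value $w(m')$.

In every non-goal state, either the briefcase is at $l$ and $m$ is needed, or the briefcase and some object are at $l'$ and $m'$ is needed. So one of our two states has the least value of all non-goal states. Both are at least $n+1$ steps from the goal.

For the other three domains, we apply Lemma 2 with $D=2n$. There is one vehicle. Let $f(v)$ be the least cost of a set of its moves that reaches both $x_0$ and $x_1$ from $v$ in the relaxation.

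**Driverlog.** Take any connected road map with $x_0,x_1$ at distance $D$, arbitrary footpaths, and one truck with one driver at its location. For $e=0,1$, package $o_e$ must go from $x_e$ to $x_{1-e}$. In $s_e(v)$, the other package is delivered, $o_e$ is still at $x_e$, and the truck is at $v$ with the driver aboard. Let $c_e$ be the cost of loading $o_e$ at $x_e$ and unloading it at $x_{1-e}$.

As long as $o_e$ lies at $x_e$, every relaxed plan contains these two actions and drives the truck to both locations. In $s_e(v)$, nothing else is needed. The package cannot be loaded within $\mathrm{dist}(v,x_e)$ steps. Both conditions of the lemma follow.

**Grid.** Take a line without locks, with ends $x_0,x_1$. Each end has a key that must go to the other end. In $s_e(v)$, both keys lie at $x_e$, and the empty-handed robot is at $v$. Every relaxed plan reaches both ends, and hence all positions. Its cheapest key actions therefore have a cost $c_e$ independent of $v$. Within $\mathrm{dist}(v,x_e)$ steps only moves are possible, and they lead to states $s_e(v')$.

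**Rovers.** The rover moves on a line with ends $x_0,x_1$. The lander and the camera's only calibration target are visible from $x_0$ alone. The goal is to communicate a soil sample from $x_1$, and an image of an objective visible from $x_1$ alone.

In $s_1(v)$, the image has been communicated, the store is empty, and the soil is unsampled. Sampling at $x_1$ and communicating at $x_0$ remain. In $s_0(v)$, the soil data have been communicated, the camera is uncalibrated, and no image has been taken. Calibrating at $x_0$, imaging at $x_1$, and communicating at $x_0$ remain.

Let $c_e$ be the cost of the remaining actions. The first of them cannot be applied within $\mathrm{dist}(v,x_e)$ steps. Until it is, every relaxed plan contains all of them, together with moves to both ends. $\square$

### A.5 The Remaining Exchange Properties

**Ferry, Gripper, Logistics, Miconic-STRIPS.** Choose an object $o$ with an open goal. Deliver it and return each vehicle used to its previous position. In Ferry and Gripper, set another object down first if space is needed, and take it up again at the end. This takes at most seven steps, except in Logistics, where each of up to three legs takes at most five.

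The new state differs from the old only in the facts about $o$, and possibly in freed space. Delete the loading and unloading actions of $o$ from $P$; there is at least one. Other actions can depend on them only through free space. Space freed by unloading $o$ either is free in the new state, or had to be free earlier to load $o$. So the remaining actions form a relaxed plan.

**VisitAll.** If $P$ contains a non-tree move $a$, then $P\ominus a$ contains all tree moves and is a relaxed plan for $s$. Otherwise, let $v$ be the current location. If $P$ contains a move $a$ from $v$ to a child, apply it. Its inverse has lower rank and restores $at(v)$. If there is no such move, the only move from $v$ in $P$ leads to the parent. Apply it and give it up, since no other action in $P$ needs $at(v)$. $\square$

## Appendix B. Domain Descriptions

We spell out the domains with new positive results. For the others, see Hoffmann (2005, Appendix B).

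**Blocksworld.** The goal is an acyclic set of *on* facts, with at most one block directly above and below each block. The arguments of an action are distinct. The first four operators form Blocksworld-arm, and the last three form Blocksworld-no-arm.

| Operator | Precondition | Add | Delete |
|---|---|---|---|
| pickup(x) | ontable(x), clear(x), armempty | holding(x) | its precondition |
| putdown(x) | holding(x) | ontable(x), clear(x), armempty | its precondition |
| unstack(x,y) | on(x,y), clear(x), armempty | holding(x), clear(y) | its precondition |
| stack(x,y) | holding(x), clear(y) | on(x,y), clear(x), armempty | its precondition |
| to-table(x,y) | on(x,y), clear(x) | ontable(x), clear(y) | on(x,y) |
| move(x,y,z) | on(x,y), clear(x), clear(z) | on(x,z), clear(y) | on(x,y), clear(z) |
| from-table(x,y) | ontable(x), clear(x), clear(y) | on(x,y) | ontable(x), clear(y) |

**Depots.** Hoists and pallets have fixed places, and every place has a hoist. There is at least one truck, and trucks can drive between any two places in one step. Initially, all crates are stacked on pallets. The goal consists of *on* facts that arrange some or all crates in stacks on pallets. Each operator below requires hoist $h$ to be at place $p$.

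| Operator | Precondition | Add | Delete |
|---|---|---|---|
| lift(h,c,x,p) | available(h), at(c,p), on(c,x), clear(c) | lifting(h,c), clear(x) | its precondition |
| drop(h,c,x,p) | lifting(h,c), at(x,p), clear(x) | available(h), at(c,p), on(c,x), clear(c) | lifting(h,c), clear(x) |
| load(h,c,t,p) | lifting(h,c), at(t,p) | in(c,t), available(h) | lifting(h,c) |
| unload(h,c,t,p) | in(c,t), available(h), at(t,p) | lifting(h,c) | in(c,t), available(h) |

**Fridge.** Each fridge has its own screws and two compressors, old and new. Initially it is running, with the old compressor attached and all screws fastened. The goal is the same configuration with the new compressor. Negated conditions are represented by complementary facts.

Stop and start switch a fridge off and on, and all other actions require it to be off. Fasten and unfasten change one screw and require an attached compressor. Remove requires all screws to be unfastened, and frees the attached compressor and the fridge. Attach occupies a free fridge with a free compressor. The proof is unchanged if start also requires an attached compressor and fastened screws.

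**VisitAll.** A move along an edge from $v$ to $v'$ requires and deletes $at(v)$, and adds $at(v')$ and $\mathit{visited}(v')$. The goal is a set of *visited* facts.
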